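# Limits of post-hoc bias correction for Cox regression with AI-extracted covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sondhi (2026) proposed correcting a Cox regression on AI-extracted covariates after the fit, using a matrix supplied by the data vendor. We determine how much bias can be removed by correcting likelihood-based output, even when the vendor discloses the exact joint law of the true and extracted covariates. We study worst-case large-sample bias for bounded true covariates, non-differential errors, and censoring that may depend on the true covariates.

Suppose the error has conditional moment generating function $1+\epsilon q+o(\epsilon)$ and variance of order $\epsilon$, so that the naive bias has order $\epsilon$. No function of the coefficients and their model-based covariance improves this order. Given also the event totals and $k\ge2$ derivatives of the log partial likelihood at the estimate and at zero, the order can be improved if and only if $q$ is affine in the true covariates. For exactly affine error mechanisms, the best order is $\epsilon^k$.

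For sufficiently accurate binary covariates, we let the correction use the entire partial likelihood function. The smallest attainable bias is then, up to constants, the distance from the confusion matrix to that of independent errors with the same sensitivities and specificities. In an example with two 95%-accurate flags and exactly linear calibration, hazard ratios of 1.20 and 0.84 give the same limiting partial likelihood.

## 1 Introduction

Researchers who obtain AI-extracted clinical data often receive a summary of the vendor's validation study without its records. Sondhi (2026) gave a convenient procedure for this setting. The vendor reports the slope matrix $B$ from regressing the true covariates $X$ on their extracted versions $X^*$. The researcher fits an ordinary Cox model to $X^*$ and replaces the estimate $\hat\beta^*$ by $(B^\top)^{-1}\hat\beta^*$. The off-diagonal entries of $B$ are meant to handle errors that are dependent across variables.

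This procedure leaves a residual bias. Sondhi bounds the residual, describes it as second order, and suggests richer vendor summaries as a way to extend the method. This leads to the following question:

> *If the vendor reported everything about the extraction errors, how much bias could a researcher remove by post-processing the Cox output?*

We answer it for bounded true covariates and accurate, non-differential extraction. Our criterion is worst-case asymptotic bias, and censoring may depend on the true covariates, as it may in Sondhi's model.

Our contributions are as follows. First, we characterize the error mechanisms whose leading bias can be removed using finitely many derivatives of the partial likelihood (Theorem 1). They are those whose conditional cumulant generating function is, to first order, affine in $X$. For finitely supported covariates, the characterization also holds under covariate-independent censoring. Second, for exactly affine mechanisms, we show that each further derivative gains exactly one order of accuracy. Third, for binary covariates, we give matching upper and lower bounds when the entire partial likelihood function is available (Theorem 2). The upper bound uses only per-variable sensitivity and specificity, while the lower bound allows the full confusion matrix.

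Section 2 reviews earlier work. Section 3 states the results, Section 4 works through two examples, and Section 5 discusses reporting standards and limitations. The proofs are in Appendices A–C.

### Generalizable Insights about Machine Learning in the Context of Healthcare

In the setting just described:

1. A complete validation report cannot always make up for information lost when the study data are reduced to a model fit.
2. For binary variables, exact post-hoc correction requires independent errors at constant rates. When this holds, familiar accuracy metrics suffice.
3. Evidence of shared failures, or of accuracy that varies with other covariates, is a reason to change the fit itself.

## 2 Related Work

**Post-hoc regression calibration.** The matrix correction goes back to Rosner et al. (1990) and was applied to Cox regression by Spiegelman et al. (1997). Regression calibration is known to be only approximate in this model (Prentice, 1982), and Hughes (1993) showed that the attenuation depends on censoring. Sondhi (2026) bounds the residual by $O(\|\beta\|\,\|\mathbb E\,\mathrm{Var}(X\mid X^*)\|^{1/2})$. These results concern particular estimators. We know of no earlier lower bound covering all corrections of the fitted output.

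**Small-error expansions.** Stefanski (1985) and Chesher (1991) developed first-order expansions of measurement error bias. Kong (1999) and Li and Ryan (2004) derived adjustments to the naive Cox estimator under specific error models. Our expansion (7) is of this standard type. The new step is to decide when its leading term can be recovered from the output.

**Corrected scores.** Nakamura (1992) and Kong and Gu (1999) treated additive error by modifying the score. Akazawa et al. (1998) and Zucker and Spiegelman (2008) treated misclassification, the latter with a general confusion matrix. Thus consistent estimation from the individual records is possible in the binary setting of our lower bound. Proposition 1 is a reparametrized corrected likelihood, and we claim no novelty for that principle.

**Affine processes.** The condition in our characterization is the one that defines affine Markov processes (Duffie et al., 2003). Krühner and Larsson (2018) showed how restrictive it is on compact state spaces. The argument about faces of the cube in Appendix C is a simple case of their idea that jump rates must vanish wherever a jump would leave the state space.

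## 3 Correcting Cox Model Bias from Software Output

### 3.1 Setup and Notation

The true covariate $X\in\mathbb R^p$ has law $\mu$. The event time $T$ has hazard $\lambda_0(t)e^{\beta^\top X}$, and the censoring time $C$ is at most the study horizon, which we scale to 1. The study records $Y=\min(T,C)$, $\Delta=\mathbf 1\{T\le C\}$ and $X^*$.

The *channel* $K(x,\cdot)$ is the law of $X^*$ given $X=x$. A *design* consists of $\beta$, $\lambda_0$ and the law of $C$ given $X$.

For a measure $\rho$, write $\rho(f)=\int f\,\mathrm d\rho$. Let $Kf(x)=\mathbb E[f(X^*)\mid X=x]$, and let $\rho K$ be the law of $X^*$ when $X\sim\rho$. Put

$$
\iota(x)=x,\qquad e_\gamma(x)=e^{\gamma^\top x},\qquad \kappa_\rho(\gamma)=\log\rho(e_\gamma),\qquad \rho^\gamma(f)=\frac{\rho(fe_\gamma)}{\rho(e_\gamma)}.
$$

The symbol $\nabla$ denotes differentiation in $\gamma$. Statements that a function is affine in $x$ are meant $\mu$-almost everywhere.

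**Working assumptions.**

- **(B1)** *Cox model and regularity.* The support $\mathcal X$ of $\mu$ is compact and lies in no hyperplane. The design belongs to the class $\mathcal M_\eta$ defined by the following conditions: $\beta$ lies in a fixed closed ball $\mathcal B$ of positive radius centered at zero; $\lambda_0$ is bounded; $T\perp C\mid X$; $\mathbb P(\Delta=1)\ge\eta$; and $\mathbb P(Y\ge1\mid X)\ge\eta$. Here $\eta>0$.
- **(B2)** *Non-differential error.* We have $X^*\perp(T,C)\mid X$, and $Ke_\gamma$ is bounded on $\mathcal X$ for each $\gamma$.
- **(B3)** *Accurate extraction* (used only in Theorem 1). As $\epsilon\downarrow0$, the channels $K_\epsilon$ satisfy
$$
\mathbb E[e^{\gamma^\top(X^*-x)}\mid X=x]=1+\epsilon q_\gamma(x)+o(\epsilon),
$$
uniformly for $x\in\mathcal X$ and $\gamma$ in compact subsets of $\mathbb C^p$. The function $q$ is bounded on these sets, and $\mu(\nabla^2q_0)\ne0$.

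In (B3), $\epsilon$ may be a misclassification rate or a noise variance. The last condition says that $\mathbb E\,\mathrm{Var}(X^*\mid X)$ has exact order $\epsilon$.

Sondhi also assumes that $\mathbb E[X\mid X^*]$ is linear. That is a property of $(\mu,K)$ alone, and our results apply whether or not it holds.

**Researcher output.** Let $\rho_t$ be the law of $X$ given $Y\ge t$, and let $F(t)=\mathbb P(Y\le t,\Delta=1)$. A subject failing at time $t$ has covariate law $\rho_t^\beta$. The normalized event totals are

$$
d=\mathbb P(\Delta=1),\qquad a=\mathbb E[\Delta X^*]=\int\rho_t^\beta(K\iota)\,\mathrm dF(t).
$$

For the naive partial likelihood $\mathrm{PL}$, the limit of $n^{-1}\log\{\mathrm{PL}(\gamma)/\mathrm{PL}(0)\}$ is

$$
\ell^*(\gamma)=\gamma^\top a-\int\kappa_{\rho_tK}(\gamma)\,\mathrm dF(t). \tag{1}
$$

Let $\beta^*$ be its maximizer and $\Omega^*=-\nabla^2\ell^*(\beta^*)$. Write $\ell$ for (1) with $X^*=X$. Its unique maximizer is $\beta$.

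We consider three levels of output:

- $O_{\rm coef}$ consists of $\beta^*$ and $\Omega^*$.
- $O_k$, for $k\ge2$, consists of $\beta^*$, $d$, $a$, and the derivatives of $\ell^*$ of orders $0,\dots,k$ at $\beta^*$ and at zero.
- $O_\infty$ consists of $d$, $a$, the entire function $\ell^*$, and the law of $(Y,\Delta)$.

Sondhi's procedure uses $O_{\rm coef}$. The output $O_2$ also determines the normalized Wald, score and likelihood ratio statistics. For each level, define

$$
R_\bullet(K)=\inf_f\ \sup_{\mathcal M_\eta}\ \|f(O_\bullet)-\beta\|.
$$

The infimum is over all functions $f$, which may depend on the exact $\mu$ and $K$. A lower bound on $R_\bullet$ therefore applies to every vendor report about the joint law of $(X,X^*)$.

### 3.2 Affine Extraction Errors

Call $K$ *affine* if, for every $\gamma\in\mathbb R^p$,

$$
\log\mathbb E[e^{\gamma^\top X^*}\mid X=x]=\phi(\gamma)+\psi(\gamma)^\top x. \tag{2}
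$$

Additive noise independent of $X$ is affine, with $\psi(\gamma)=\gamma$. So is independent misclassification of binary variables with constant sensitivities $\mathrm{se}_j$ and specificities $\mathrm{sp}_j$. In that case,

$$
\phi(\gamma)=\sum_j\log\{\mathrm{sp}_j+(1-\mathrm{sp}_j)e^{\gamma_j}\},\qquad
\psi_j(\gamma)=\log\frac{1-\mathrm{se}_j+\mathrm{se}_je^{\gamma_j}}{\mathrm{sp}_j+(1-\mathrm{sp}_j)e^{\gamma_j}}.
$$

**Proposition 1 (Exact correction).** *Assume (B1)–(B2). Let $K$ be affine, and suppose the Jacobian $\Psi$ of $\psi$ at zero is nonsingular. Then*

$$
\ell(\psi(\gamma))=\ell^*(\gamma)+\Gamma(\gamma),\qquad
\Gamma(\gamma)=d\,\phi(\gamma)-\gamma^\top a+\psi(\gamma)^\top\Psi^{-\top}\{a-d\,\nabla\phi(0)\}. \tag{3}
$$

*Consequently $R_\infty(K)=0$. If $\beta$ is in the range of $\psi$, then $\beta=\psi(\hat\gamma)$ for any maximizer $\hat\gamma$ of $\ell^*+\Gamma$.*

### 3.3 Bias after the Best Correction

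We say that $q$ is affine if $q_\gamma(x)$ is affine in $x$ for every real $\gamma$.

**Theorem 1 (Optimal order of post-hoc correction).** *Assume (B1)–(B3) and fix $k\ge2$. For every sufficiently small fixed $\eta$, the following hold as $\epsilon\downarrow0$.*

*(a) $R_{\rm coef}(K_\epsilon)\asymp\epsilon$.*

*(b) If $q$ is not affine, then $R_k(K_\epsilon)\asymp\epsilon$.*

*(c) If $q$ is affine, then $R_k(K_\epsilon)=o(\epsilon)$. If every $K_\epsilon$ is affine, then $R_k(K_\epsilon)\asymp\epsilon^k$.*

*If $\mathcal X$ is finite, (a)–(c) remain true when the designs are restricted to have $\lambda_0\equiv1$ and censoring independent of $X$.*

Under (B3), the naive bias, $B-I$ and $\mathbb E\,\mathrm{Var}(X\mid X^*)$ are all $O(\epsilon)$. Part (a) is therefore consistent with Sondhi's upper bound. However, it shows that the worst-case residual is not of smaller order than the calibration term. Replacing $B$ by another matrix, or by a nonlinear map, can improve only the constant.

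The first correction in (c) is explicit. Write $q_\gamma(x)=\phi_1(\gamma)+\psi_1(\gamma)^\top x$, and extend this formula to all $x\in\mathbb R^p$. Then, uniformly over $\mathcal M_\eta$,

$$
\beta=\beta^*+\epsilon\psi_1(\beta^*)+\epsilon(\Omega^*)^{-1}w+o(\epsilon),\qquad
w=d\,\{\nabla q_{\beta^*}(a/d)-\nabla q_0(a/d)\}. \tag{4}
$$

The reason for (b) is that derivatives of $\ell^*$ record risk-set cumulants averaged over event times. The leading bias involves the average of a quadratic function of the risk-set law. That function is a linear combination of cumulants only in the affine case.

### 3.4 The Binary Covariate Setting

Now let $X$ and $X^*$ take values in $\{0,1\}^p$, so that $K$ is the full confusion matrix. Let $K^\otimes$ misclassify the coordinates independently, with the sensitivities and specificities that $K$ has under $\mu$. Define

$$
\epsilon(K)=\max_x\{1-K(x,x)\},\qquad
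\delta(K)=\max_x\|K(x,\cdot)-K^\otimes(x,\cdot)\|_{\rm TV}.
$$

We have $\delta(K)>0$ when errors are dependent given $X$, or when the error rate of one variable depends on another variable.

**Theorem 2 (Correction from the entire partial likelihood).** *Assume (B1)–(B2), with $\mu$ of full support on $\{0,1\}^p$ and $p\ge2$. For every sufficiently small fixed $\eta$, there are $\epsilon_0,c_1,c_2>0$, depending only on $\mu,\mathcal B,\eta$, such that*

$$
c_1\,\delta(K)\le R_\infty(K)\le c_2\,\delta(K)\qquad\text{whenever }\epsilon(K)\le\epsilon_0.
$$

*The upper bound is attained by a correction whose only vendor inputs are the $p$ sensitivities and $p$ specificities.*

In this range of accuracy, exact correction is possible if and only if $K=K^\otimes$. Disclosing the whole confusion matrix improves on the $2p$ marginal metrics by at most a constant factor.

**Table 1.** Order of the smallest worst-case bias, under the assumptions of the results above.

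| Researcher output | Affine channels | Non-affine errors |
|---|---|---|
| Coefficients and covariance | $\epsilon$ | $\epsilon$ |
| Event totals and $k$ derivatives | $\epsilon^k$ | $\epsilon$, if $q$ is not affine |
| Event totals and entire partial likelihood | $0$ | $\delta(K)$, for binary covariates |

## 4 Worked Examples

These calculations are modeled on the two types of error in Sondhi's simulations.

### 4.1 Example 1: Cross-Dependent Extraction Errors

Let $X$ be uniform on $\{0,1\}^2$. With probability $0.05$, independently of $X$, the pipeline flips both flags. Otherwise it reports both correctly. Calibration is exactly linear, with $B=0.9I$.

Write $Z_j=2X_j-1$. Take $e^{\beta_2}=3$ and $e^{\beta_1}=(1+s)/(1-s)$, so the relative risk is proportional to $(1+sZ_1)(1+Z_2/2)$. By Step 3 of Appendix B, there is a design in which half of the events occur under each of the two risk-set laws

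$$
\rho_\pm(z)=\tfrac14\left\{1\pm\tfrac23(z_1+z_2)+\tfrac9{25}z_1z_2\right\}.
$$

Under $\rho_\pm K$, the extracted flags $Z_1^*,Z_2^*$ have means $\pm3/5$ and product moment $9/25$, so they are independent. The mean of $Z_1$ among failures is

$$
\frac{s+\frac9{50}\pm\frac23(1+s/2)}{1+\frac9{50}s\pm\frac23(s+1/2)}.
$$

The two values sum to zero when $950s^2-10729s+950=0$. The root in $(0,1)$ gives

$$
e^{\beta_1}=\sqrt{12629/8829}\approx1.196.
$$

For this value, $\mathbb E[\Delta Z_1^*]=0$. In the $Z$ coding, the sum of the cumulant generating functions of $\rho_+K$ and $\rho_-K$ is even in each coordinate. Hence $\ell^*$ is even in $\gamma_1$.

Now reverse the labels of both $X_1$ and $X_1^*$. This preserves $\mu$, $K$ and all of $O_\infty$, but changes the hazard ratio to $e^{-\beta_1}\approx0.836$. The limiting output therefore cannot tell whether the first flag is harmful or protective.

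In both designs, Sondhi's corrected first coefficient tends to zero, and so does the numerator of its sensitivity diagnostic. The change in risk-set composition is deliberately large in this example.

### 4.2 Example 2: Covariate-Dependent Accuracy

Let $p=1$ and $X^*=X+\epsilon g(X)+\sqrt\epsilon\,\sigma(X)U$. Here $U$ is an independent standard normal, $g$ and $\sigma$ are bounded, and $\mu(\sigma^2)>0$. Then

$$
q_\gamma(x)=\gamma g(x)+\tfrac12\gamma^2\sigma(x)^2.
$$

The leading bias can be removed using $O_k$ exactly when $g$ and $\sigma^2$ are both affine. If $X$ takes at least three values, a quadratic distortion or a quadratic noise variance rules this out.

For additive Gaussian noise with covariance $\Sigma_U=\epsilon\Sigma$, in any dimension, (4) becomes

$$
\beta=\{I+d\,(\Omega^*)^{-1}\Sigma_U\}\beta^*+o(\epsilon).
$$

This is the first-order solution of Nakamura's corrected score equation. It is still a matrix multiplication, but the matrix depends on the study's event fraction and information.

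## 5 Discussion

The results suggest that a validation report should say whether the errors are approximately affine. If they are, the vendor can report $\phi$ and $\psi$, and the researcher can use (3) or (4). For accurate binary variables, $\delta(K)$ measures the worst-case bias that remains.

Other errors call for a different fit or for additional output. One option is the corrected score of Zucker and Spiegelman (2008). Another is to code the flags jointly as one categorical variable. Every function on the vertices of a simplex is affine, so Proposition 1 applies to this saturated model whenever the confusion matrix is invertible.

**Limitations.** The lower bounds apply to estimators whose probability limit is a function of the limiting output. This includes continuous functions of the normalized fitted quantities and of consistent vendor summaries. The bounds do not cover record-level residuals, sandwich variances or the Breslow curve.

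The constants depend on the covariate law and the dimension, and we have not optimized them. Theorem 2 uses covariate-dependent censoring, as does Theorem 1 when the support is infinite. Finally, the results concern worst-case orders. They leave room for the useful reductions in bias that Sondhi reports in particular designs.

## Appendix A. Proof of Proposition 1

The functions $\phi$ and $\psi$ are the coefficients of the $L^2(\mu)$ regression of $\log Ke_\gamma$ on $(1,x)$, so they are smooth. Differentiating (2) at zero gives $K\iota(x)=\nabla\phi(0)+\Psi^\top x$. By (B2),

$$
\mathbb E[\Delta X]=\Psi^{-\top}\{a-d\,\nabla\phi(0)\}.
$$

Equation (2) also gives $\kappa_{\rho_tK}(\gamma)=\phi(\gamma)+\kappa_{\rho_t}(\psi(\gamma))$. Substituting both identities into (1) proves (3).

The range of $\psi$ contains a neighborhood of zero, and $\ell$ is real analytic because $X$ is bounded. Thus $O_\infty$ determines $\ell$ everywhere, and hence its unique maximizer $\beta$. The last assertion follows directly from (3). ∎

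## Appendix B. Proof of Theorem 1

**Conventions.** Let $\mathcal D_M$ be the set of probability laws whose $\mu$-density lies in $[1/M,M]$, and let $\mathcal D=\bigcup_M\mathcal D_M$. Every design in $\mathcal M_\eta$ has $\rho_t\in\mathcal D_{1/\eta}$ and $d\ge\eta$. Since

$$
-\nabla^2\ell(\gamma)=\int\mathrm{Var}_{\rho_t^\gamma}(X)\,\mathrm dF(t),
$$

the function $\ell$ is strongly concave on each compact ball, with bounded derivatives of each fixed order. These bounds, and all remainders below, are uniform over $\mathcal M_\eta$.

We use two elementary facts. Two designs with the same output force $R_\bullet\ge\|\beta-\beta'\|/2$. Also, if $f$ is strongly concave on a ball, its maximizer there is within $O(\|\nabla f(\gamma)\|)$ of any point $\gamma$ in the ball.

*Step 1: Expansion of the bias.* By Cauchy's estimates, (B3) may be differentiated any fixed number of times. Hence

$$
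K_\epsilon\iota=\iota+\epsilon\nabla q_0+o(\epsilon),\qquad
\kappa_{\rho K_\epsilon}(\gamma)=\kappa_\rho(\gamma)+\epsilon\rho^\gamma(q_\gamma)+o(\epsilon), \tag{5}
$$

and the second expansion holds with derivatives on compact sets. In particular, $\ell^*-\ell$ and its derivatives are $O(\epsilon)$. The concave function $\ell^*$ therefore has a unique maximizer $\beta^*=\beta+O(\epsilon)$.

Define

$$
h_\gamma(\rho)=\rho^\gamma(\nabla q_0-\nabla q_\gamma)-\mathrm{Cov}_{\rho^\gamma}\{X,q_\gamma(X)\}. \tag{6}
$$

For $\gamma=\beta+O(\epsilon)$, differentiating (1) and using (5) gives

$$
\nabla\ell^*(\gamma)=\nabla\ell(\gamma)+\epsilon\int h_\gamma(\rho_t)\,\mathrm dF+o(\epsilon).
$$

Set $\gamma=\beta^*$ and use $\nabla\ell(\beta)=0$ to obtain

$$
\Omega^*(\beta^*-\beta)=\epsilon\int h_{\beta^*}(\rho_t)\,\mathrm dF+o(\epsilon). \tag{7}
$$

*Step 2: Upper bounds.* Returning $\beta^*$ gives the upper bounds in (a) and (b).

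Suppose $q$ is affine. We have $\int\rho_t^{\beta^*}(\iota)\,\mathrm dF=a+o(1)$ and $\int\mathrm{Var}_{\rho_t^{\beta^*}}(X)\,\mathrm dF=\Omega^*+o(1)$. The integral in (7) is therefore $-w-\Omega^*\psi_1(\beta^*)+o(1)$. This proves (4), and so $R_k=o(\epsilon)$.

Now suppose every $K_\epsilon$ is affine, with functions $\phi_\epsilon,\psi_\epsilon$. Taking logarithms in (B3) shows that $q$ is affine and that, with derivatives,

$$
\phi_\epsilon=\epsilon\phi_1+o(\epsilon),\qquad \psi_\epsilon(\gamma)=\gamma+\epsilon\psi_1(\gamma)+o(\epsilon).
$$

Thus $\Gamma$ and its derivatives are $O(\epsilon)$. Also, $\psi_\epsilon$ is uniformly bi-Lipschitz on $2\mathcal B$, and its image contains $\mathcal B$. By (3), the point $\zeta=\psi_\epsilon^{-1}(\beta)$ is a critical point of $\ell^*+\Gamma$. By (4),

$$
\zeta=\beta^*+\epsilon(\Omega^*)^{-1}w+o(\epsilon). \tag{8}
$$

Let $P_k$ be the degree-$k$ Taylor polynomial of $\ell^*$ at $\beta^*$. The function $P_k+\Gamma$ is computable from $O_k$ and is strongly concave on a ball of fixed small radius around $\beta^*$. By (8), its gradient at $\zeta$ is $O(\epsilon^k)$. Maximizing it on this ball and applying $\psi_\epsilon$ gives error $O(\epsilon^k)$.

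*Step 3: Prescribing the risk sets.* Fix $M\ge1$ and an integer $L$. Divide $(0,1]$ into equal right-closed intervals $I_0,\dots,I_L$.

We claim that there is $\bar\pi>0$ with the following property. Let $\beta\in\mathcal B$, let $\rho_{(0)}=\mu$ and $\rho_{(1)},\dots,\rho_{(L)}\in\mathcal D_M$, and let $\pi_0,\dots,\pi_L\in[0,\bar\pi]$. Then some design with coefficient $\beta$ has $\rho_t=\rho_{(j)}$ on $I_j$ and $\int_{I_j}\mathrm dF=\pi_j$. Its law of $(Y,\Delta)$ depends only on $M$, $L$ and the $\pi_j$.

To construct it, let $r_j=\mathrm d\rho_{(j)}/\mathrm d\mu$. For $t\in I_j$, set

$$
y(t)=M^{-2j}e^{-t},\qquad \lambda_0(t)=\frac{(L+1)\pi_j}{y(t)\rho_{(j)}(e_\beta)},
$$

$$
\mathbb P(C\ge t\mid X=x)=y(t)\,r_j(x)\exp\left\{e_\beta(x)\int_0^t\lambda_0\right\}.
$$

For small $\bar\pi$, we have $\lambda_0e_\beta\le1$, so the last expression is nonincreasing within each interval. It cannot jump upward, since $M^{-2}r_{j+1}/r_j\le1$, and it tends to 1 as $t\downarrow0$. It therefore defines a censoring law, with the remaining mass at time 1.

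This design has $\mathbb P(Y\ge t\mid X=x)=y(t)r_j(x)$ and $\mathrm dF=(L+1)\pi_j\,\mathrm dt$, which proves the claim. It lies in $\mathcal M_\eta$ whenever $\eta\le\min\{\sum_j\pi_j,\ M^{-2L-1}/e\}$.

*Step 4: Linear independence.* For the rest of this appendix, fix a nonzero $\gamma$ in the interior of $\mathcal B$ such that:

1. $\mu\{\gamma^\top(\nabla q_\gamma-\nabla q_0)\}>0$;
2. if $q$ is not affine, then $q_\gamma$ is not affine in $x$;
3. if $\mathcal X$ is finite, the numbers $e^{\gamma^\top x}$, $x\in\mathcal X$, are linearly independent over $\mathbb Q$.

Each condition holds for almost every $\gamma$. For the first, $q$ is convex in $\gamma$ as a limit of convex functions, so the integrand is nonnegative. The integral is analytic in $\gamma$ and is not identically zero, by (B3). For the second, the squared $L^2(\mu)$ distance from $q_\gamma$ to the affine functions is analytic and not identically zero. The third excludes the zeros of countably many nonzero exponential sums.

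Let $v(\rho)$ list the constant 1, the value $\kappa_\rho(\gamma)$, and the distinct partial derivatives of $\kappa_\rho$ of orders $1,\dots,k$ at $\gamma$ and at zero. If $q$ is affine, put $V=v$. Otherwise put $V=(v,h_{\gamma,1})$, where $h_{\gamma,1}$ is the first coordinate of (6).

*Step 4a: The coordinates of $V$ are linearly independent on $\mathcal D$.* Suppose that, for all $\rho\in\mathcal D$,

$$
\alpha_0+\alpha_1\kappa_\rho(\gamma)+\sum_{r=1}^k\langle A_r,\nabla^r\kappa_\rho(\gamma)\rangle+\sum_{r=1}^k\langle A_r',\nabla^r\kappa_\rho(0)\rangle+\alpha_2h_{\gamma,1}(\rho)=0. \tag{9}
$$

Here $A_r,A_r'$ are symmetric tensors, and $\alpha_2=0$ in the affine case.

Let $\xi$ range over signed measures with bounded $\mu$-density and total mass zero. The map $\xi\mapsto\xi(\iota)$ is onto $\mathbb R^p$, because $\mathcal X$ lies in no hyperplane. By the moment–cumulant formula, $\nabla^r\kappa_{\mu+s\xi}(0)$ is a polynomial in $s$ of degree at most $r$. Its coefficient of $s^r$ is

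$$
(-1)^{r-1}(r-1)!\,\xi(\iota)^{\otimes r}. \tag{10}
$$

Take $\xi(e_\gamma)>0$, which is possible since $e_\gamma$ is nonconstant, and substitute $\rho=\mu+s\xi$ in (9). The identity holds for small $s$ and extends analytically to all $s\ge0$. Every tilted moment $\rho^\gamma(f)$ is a ratio of affine functions of $s$ and stays bounded as $s\to\infty$. The terms involving $A_r$ and $\alpha_2$ therefore stay bounded, while $\kappa_\rho(\gamma)\sim\log s$.

If $r$ were the largest index with $A_r'\ne0$, then (10) would force $\langle A_r',\xi(\iota)^{\otimes r}\rangle=0$ on an open set of values of $\xi(\iota)$. This is impossible. Hence all $A_r'$ vanish, and then $\alpha_1=0$.

The remaining terms depend on $\rho$ only through $\rho^\gamma$, which also ranges over $\mathcal D$. Put $\rho^\gamma=\mu+s\xi$, now with any $\xi$, and use $\nabla^r\kappa_\rho(\gamma)=\nabla^r\kappa_{\rho^\gamma}(0)$. By (6), $h_{\gamma,1}$ is a polynomial in $s$ of degree at most two, with $s^2$ coefficient $\xi(\iota_1)\xi(q_\gamma)$. Comparing coefficients from the top gives $A_r=0$ for $r\ge3$, and then

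$$
\langle A_2,\xi(\iota)^{\otimes2}\rangle=\alpha_2\,\xi(\iota_1)\,\xi(q_\gamma).
$$

In the non-affine case, choose $\xi$ with $\xi(\iota_1)\ne0$. Add to its density the residual from the $L^2(\mu)$ regression of $q_\gamma$ on $(1,x)$. This changes $\xi(q_\gamma)$ but not $\xi(\iota)$, so $\alpha_2=0$. In both cases, $A_2$, $A_1$ and $\alpha_0$ now vanish in turn.

*Step 4b: Independence along one survival curve.* Suppose $\mathcal X$ is finite. Put

$$
z_x(t)=\mu(x)\exp(-te^{\gamma^\top x}),\qquad S(t)=\sum_xz_x(t),\qquad \mu_t(x)=z_x(t)/S(t).
$$

We show that the coordinates of $V(\mu_t)$ are linearly independent on $0<t<1$.

Suppose (9) holds along this curve. Every term except $\kappa_{\mu_t}(\gamma)=\log\{-S'(t)/S(t)\}$ is rational in $z$, hence meromorphic in $t\in\mathbb C$. The exponential sum $S$ has at least two distinct frequencies, so it has a complex zero by Hadamard's factorization theorem. There $S'/S$ has a simple pole, and the derivative of its logarithm has residue $-1$. Derivatives of meromorphic functions have zero residues, so $\alpha_1=0$.

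Clearing denominators leaves a polynomial in $z$ that vanishes along the curve. By condition 3, distinct monomials give exponentials with distinct frequencies. The polynomial is therefore zero. Thus (9) holds on all of $\mathcal D$, and Step 4a applies.

*Step 5: Designs with prescribed output.* Let $L$ be the dimension of $V$. Define $V_\epsilon(\rho)$ by replacing $v(\rho)$ with $v(\rho K_\epsilon)$, leaving the coordinate $h_{\gamma,1}(\rho)$ unchanged if it is present.

We claim that there are $\eta_0>0$ and an open ball $\mathcal U\subset\mathbb R^L$ with the following property. For all small $\epsilon$ and every $u\in\mathcal U$, some design in $\mathcal M_{\eta_0}$ satisfies

$$
\beta^*=\gamma,\qquad \int V_\epsilon(\rho_t)\,\mathrm dF=u. \tag{11}
$$

We first build a family of designs indexed by $(\beta,\pi)\in\mathbb R^p\times\mathbb R^L$ near a point $(\gamma,\pi^0)$. We need the derivative of $\int V(\rho_t)\,\mathrm dF$ in $\pi$ to be invertible at that point.

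- For general $\mathcal X$, Step 4a supplies laws $\rho_{(1)},\dots,\rho_{(L)}$ whose images under $V$ form a basis. Apply Step 3 with $\pi_0=\bar\pi/2$ and the other weights near $\bar\pi/2$.
- For finite $\mathcal X$, take $\lambda_0\equiv1$. Independently of $X$, let $C=t_j$ with probability $\pi_j$ near $1/(2L)$, and let $C=1$ otherwise. At $\beta=\gamma$, we have $\rho_t=\mu_t$, and the derivative in $\pi_j$ is $\int_{t_j}^1V(\mu_t)S'(t)\,\mathrm dt$. By Step 4b, these vectors span $\mathbb R^L$ as $t_j$ varies in $(0,1)$. Choose $t_1,\dots,t_L$ to give a basis.

In either case, the family lies in some $\mathcal M_{\eta_0}$. Consider the continuous map

$$
\Phi_\epsilon(\beta,\pi)=\left(\nabla\ell^*(\gamma),\ \int V_\epsilon(\rho_t)\,\mathrm dF\right).
$$

By (5), it converges uniformly to its smooth error-free version $\Phi_0$. The first component of $\Phi_0$ is $\int\{\nabla\kappa_{\rho_t}(\beta)-\nabla\kappa_{\rho_t}(\gamma)\}\,\mathrm dF$. At $\beta=\gamma$, this component vanishes for every $\pi$, and its derivative in $\beta$ is positive definite. The Jacobian of $\Phi_0$ at $(\gamma,\pi^0)$ is thus block triangular and invertible.

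By the inverse function theorem, $\Phi_0$ maps a neighborhood homeomorphically onto a closed ball of some radius $2r$ centered at a point $(0,u^0)$. For small $\epsilon$, the map $\Phi_\epsilon\circ\Phi_0^{-1}$ moves each point of this ball by at most $r$. By Brouwer's fixed point theorem, its image contains the concentric ball of radius $r$. This proves (11), with $\mathcal U$ centered at $u^0$.

For these designs, the $v$-coordinates of $u$ determine $O_k$. Indeed, the first coordinate is $d$, the equation $\nabla\ell^*(\gamma)=0$ gives $a=\int\nabla\kappa_{\rho_tK_\epsilon}(\gamma)\,\mathrm dF$, and (1) gives the rest.

*Step 6: Lower bounds.* In each case we compare the designs given by $u^0$ and by a second fixed point of $\mathcal U$. The number $s>0$ below is small and does not depend on $\epsilon$.

If $q$ is not affine, change only the last coordinate of $u^0$, by $s$. The two designs have the same $O_k$. By (7), the first coordinate of $\Omega^*(\beta-\beta')$ has absolute value $s\epsilon+o(\epsilon)$. This proves (b), and also (a) in this case.

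If $q$ is affine, the vector $w$ determined by $u^0$ is nonzero. Indeed, evaluating it in the error-free design at $(\gamma,\pi^0)$ and using condition 1 gives

$$
\gamma^\top w=\int\rho_t^\gamma\{\gamma^\top(\nabla q_\gamma-\nabla q_0)\}\,\mathrm dF>0.
$$

Multiply the coordinates $(d,a)$ of $u^0$ by $1+s$, leaving the others fixed. This preserves $(\beta^*,\Omega^*)$ and multiplies $w$ by $1+s$. By (4), the two coefficients differ by $s\epsilon(\Omega^*)^{-1}w+o(\epsilon)$. This completes (a).

Finally, suppose every $K_\epsilon$ is affine. Apply Steps 4 and 5 with $k+1$ in place of $k$, and put $\theta=(\Omega^*)^{-1}w\ne0$. Change only the coordinates of $u^0$ that represent derivatives of order $k+1$ at $\gamma$, by the tensor $s\theta^{\otimes(k+1)}$. The two designs have the same $O_k$ and the same $\Gamma$.

Denote their likelihoods by $\ell_1^*,\ell_2^*$ and their critical points in (8) by $\zeta_1,\zeta_2$. Taylor's theorem gives

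$$
\nabla(\ell_2^*+\Gamma)(\zeta_1)=\nabla(\ell_2^*-\ell_1^*)(\zeta_1)=-\frac{s\epsilon^k}{k!}\|\theta\|^{2k}\theta+o(\epsilon^k).
$$

The gradient of $\ell_2^*+\Gamma$ is uniformly Lipschitz and vanishes at $\zeta_2$. Hence $\|\zeta_1-\zeta_2\|\ge c\epsilon^k$ for some $c>0$. Applying the bi-Lipschitz map $\psi_\epsilon$ completes (c).

For finite $\mathcal X$, every design used in this step can be taken from the second family in Step 5. This proves the last assertion. ∎

## Appendix C. Proof of Theorem 2

Write $\epsilon=\epsilon(K)$ and $\delta=\delta(K)$. Both $K-I$ and $K^\otimes-I$ are $O(\epsilon)$. We use the conventions of Appendix B.

*Step 1: Upper bound.* Construct $\phi$, $\psi$ and $\Gamma$ from $K^\otimes$, using the observed $d$ and $a$. For a fixed design, replacing $K$ by $K^\otimes$ changes $a$ by $O(\delta)$, and changes $\ell^*$ and its first two derivatives by $O(\delta)$ on $2\mathcal B$. By (3), the observed $\ell^*+\Gamma$ is therefore within $O(\delta)$ of $\ell\circ\psi$, together with its first two derivatives.

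For small $\epsilon$, both functions are strongly concave on $2\mathcal B$, and $\ell\circ\psi$ has the critical point $\psi^{-1}(\beta)$ there. Maximizing $\ell^*+\Gamma$ over $2\mathcal B$ and applying $\psi$ gives error $O(\delta)$.

*Step 2: Exchanging coordinates between risk sets.* For $m\in[1/4,3/4]^p$, let $\nu_m$ be the product law on the cube with mean $m$. For small $\epsilon$, all the vectors $\nu_mK^{-1}$ are probability laws in a fixed $\mathcal D_M$. Define

$$
A_K(b,m)=(\nu_mK^{-1})^b(K\iota).
$$

This is the mean of $X^*$ among failures when the true coefficient is $b$ and $X^*$ has law $\nu_m$ in the risk set.

Let $\omega=(b,j,m,m')$, where $b\in\frac12\mathcal B$, $1\le j\le p$ and $m,m'\in[1/4,3/4]^p$. Let $\tilde m,\tilde m'$ result from exchanging the $j$th coordinates of $m,m'$. Cumulant generating functions of product laws add over coordinates, so

$$
\kappa_{\nu_m}+\kappa_{\nu_{m'}}=\kappa_{\nu_{\tilde m}}+\kappa_{\nu_{\tilde m'}}. \tag{12}
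$$

The effect of the exchange on the failure means is

$$
H_\omega(K)=A_K(b,m)+A_K(b,m')-A_K(b,\tilde m)-A_K(b,\tilde m').
$$

For the channel $K^\otimes$, the law $\nu_m(K^\otimes)^{-1}$ and its tilt are products. The $i$th coordinate of $A_{K^\otimes}$ then depends on $m$ only through $m_i$. Hence $H_\omega(K^\otimes)=0$.

*Step 3: Some exchange detects any departure from $K^\otimes$.* We prove that, for small $\epsilon$,

$$
\max_\omega\|H_\omega(K)\|\ge c\,\delta. \tag{13}
$$

The matrix $Q=K-K^\otimes$ belongs to the linear space $\mathcal Q$ of matrices with zero row sums and

$$
\sum_{x:\,x_j=i}\ \sum_{x':\,x'_j\ne i}\mu(x)Q(x,x')=0\qquad(1\le j\le p,\ i\in\{0,1\}). \tag{14}
$$

These equations say that the two channels have the same sensitivities and specificities.

Let $\dot H_\omega$ be the derivative of $H_\omega$ at $I$. The second derivatives of $H_\omega$ are bounded near $I$, uniformly in $\omega$. Therefore

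$$
H_\omega(K)=H_\omega(K)-H_\omega(K^\otimes)=\dot H_\omega(Q)+O(\epsilon\delta).
$$

All norms on $\mathcal Q$ are equivalent. To prove (13), it thus suffices to show that any $Q\in\mathcal Q$ with $\dot H_\omega(Q)=0$ for every $\omega$ is zero.

Take such a $Q$, and put

$$
q_b(x)=\frac{Qe_b(x)}{e_b(x)}=\sum_{u\in\{-1,0,1\}^p}Q(x,x+u)e^{b^\top u},
$$

where $Q(x,x+u)=0$ if $x+u$ is outside the cube. With $\nu=\nu_m$, the derivative of $A_K(b,m)$ at $I$ in direction $Q$ is

$$
\nu^b(Q\iota)-\frac{\nu(Q(\iota e_b))}{\nu(e_b)}+\nu^b(\iota)\frac{\nu(Qe_b)}{\nu(e_b)}.
$$

We have $Q\iota=\nabla q_0$ and $Q(\iota e_b)=e_b(\iota q_b+\nabla q_b)$. The derivative therefore equals $h_b(\nu_m)$, as defined in (6) with this $q$.

The law $\nu_m^b$ is a product. Its mean $z$ has each $z_i$ a strictly increasing function of $m_i$ alone. Let $\bar q_b$ be the multilinear extension of $q_b$. Then

$$
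h_{b,j}(\nu_m)=g_j(z)-z_j(1-z_j)\,\partial_j\bar q_b(z)
$$

for a multilinear polynomial $g_j$.

Since every exchange difference vanishes, this polynomial is a function of $z_j$ plus a function of the other coordinates. Its second derivative in $z_j$, which is $2\partial_j\bar q_b$, thus depends only on $z_j$. But $\partial_j\bar q_b$ does not involve $z_j$, so it is constant. This holds for every $j$, so $q_b$ is affine for every $b\in\frac12\mathcal B$.

The functions $b\mapsto e^{b^\top u}$ are linearly independent on this ball. Each function $x\mapsto Q(x,x+u)$ is therefore affine on the cube. There are two cases with $u\ne0$:

- If $u$ has at least two nonzero coordinates, this function vanishes on two nonparallel facets. Their union affinely spans $\mathbb R^p$, so the function is zero.
- If $u$ has one nonzero coordinate, the function vanishes on one facet and is constant on the opposite facet. By the first case and (14), the constant is zero.

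All off-diagonal entries of $Q$ vanish, and its row sums are zero. Hence $Q=0$, proving (13).

*Step 4: Two designs with identical output.* Choose $\omega$ attaining the maximum in (13). Apply Step 3 of Appendix B with $L=2$ and all three weights equal to $\bar\pi$.

- The first design has coefficient $b$ and risk-set laws $\mu$, $\nu_mK^{-1}$, $\nu_{m'}K^{-1}$.
- The second has coefficient $b'$, to be chosen, and risk-set laws $\mu$, $\nu_{\tilde m}K^{-1}$, $\nu_{\tilde m'}K^{-1}$.

For $b'\in\mathcal B$, both lie in a class $\mathcal M_{\eta_0}$ that does not depend on $K$, and they have the same law of $(Y,\Delta)$. By (12), the integral in (1) is the same function of $\gamma$ for both. Their outputs $O_\infty$ therefore agree as soon as their event totals satisfy $a_2(b')=a_1$.

At $b'=b$, the discrepancy is

$$
a_1-a_2(b)=\bar\pi H_\omega(K)=O(\epsilon).
$$

The Jacobian of $a_2$ is $\bar\pi\sum_\rho\mathrm{Cov}_{\rho^{b'}}\{K\iota(X),X\}$, summed over the three risk-set laws. Since $K\iota=\iota+O(\epsilon)$, this matrix is bounded on $\mathcal B$, and its symmetric part is uniformly positive definite for small $\epsilon$.

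Consider the ball centered at $b$ with half the radius of $\mathcal B$. It lies in $\mathcal B$, and on its boundary $\langle a_2(b')-a_1,\ b'-b\rangle>0$ for small $\epsilon$. By Brouwer's theorem, $a_2(b')=a_1$ has a solution in this ball.

Finally, $a_2$ is uniformly Lipschitz, so (13) gives

$$
\|b'-b\|\ge c'\|a_2(b')-a_2(b)\|=c'\bar\pi\|H_\omega(K)\|\ge c''\delta.
$$

The two designs have identical output, and hence $R_\infty(K)\ge c''\delta/2$. ∎
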